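# On the Range of Emphatic Temporal-Difference Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit of the emphatic temporal-difference algorithms ETD(λ) and ELSTD(λ), whose off-policy convergence was proved by Yu (2015). The limit solves a linear system that can be arbitrarily close to singular. We ask where it can lie when only the features and the value function are given. We show that the closure of the set of possible limits consists exactly of the Pareto-optimal fits to the pairwise differences of the value function. This yields a max-norm approximation factor that is independent of the model, the policies, the interest and the horizon, and is the best possible for every feature matrix. For state aggregation with $n$ clusters and horizon $H$, the worst-case factor on a cluster holding at least a fraction $\omega\le 1/4$ of the emphasis has order $\min\{n,H,\sqrt{H\log(1/\omega)}\}$, in place of the classical $H$. For two tilings, any amount of bootstrapping makes the factor exponential in $n$. The description of the limits and all the error bounds also hold for on-policy TD(λ).

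## 1. Introduction

We are concerned with temporal-difference (TD) methods that evaluate a *target* policy in a finite Markov decision process (MDP), using linear function approximation and data from a *behavior* policy. The emphatic algorithm ETD(λ) of Sutton, Mahmood and White (2016) stabilizes such methods by reweighting the states, starting from an *interest* function chosen by the user. Yu (2015) proved that ETD(λ) and its least-squares form ELSTD(λ) converge almost surely to the solution $\theta^*$ of an equation $C\theta+b=0$, provided that $C$ is nonsingular.

Two parts of that analysis stand in contrast. Whether $C$ is nonsingular depends only on the features of the states with positive emphasis, and it can be guaranteed without a model (Yu, 2015, Prop. C.2 and Cor. C.1). But the only estimate of the solution is $\|\theta^*\|_2\le\|b\|_2/c$, where $c$ measures the negative definiteness of $C$ (Lemma 4.1 there). Small interest weights, rarely visited states or slow termination can make $C$ arbitrarily ill-conditioned. For ordinary off-policy TD, the solution can indeed escape to infinity as $C$ becomes singular (Kolter, 2011). We therefore ask:

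> Given the features and the value function, where can the emphatic solution be?

The known bounds do not settle this, even in the on-policy case. Those of Tsitsiklis and Van Roy (1997) and Hallak et al. (2016) are in a weighted Euclidean norm and grow with the horizon. The sharper bounds of Scherrer (2010) and Mou et al. (2020) involve the inverse of the projected system. So does the max-norm bound of Amortila et al. (2023). The bound on $\|\theta^*\|_2$ of Bhandari et al. (2018) degenerates with the feature covariance matrix. For state aggregation, the standard max-norm factor is $2/(1-\gamma)$, where $\gamma$ is the discount factor (Tsitsiklis and Van Roy, 1996; Li and Bertsekas, 2025). Van Roy (2006) showed that stationary weights improve the corresponding bound on average performance loss.

Our results are the following (Theorems 2.1–2.4).

1. Up to closure, the emphatic solutions are exactly the parameter vectors whose errors in the differences $v(s)-v(s')$ cannot all be improved at once. They lie in an explicit polytope.
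2. The max-norm error is at most $K(\Phi)$ times the least achievable error. The constant $K(\Phi)$ is explicit, depends only on the feature matrix $\Phi$, and is optimal for every $\Phi$.
3. For state aggregation we find the exact constant at each horizon. We also find the order of the error as a function of the horizon, the number of clusters and the emphasis jointly. For two tilings the constant is linear in the number of features without bootstrapping, and exponential with it.

The closest earlier work concerns weighted least squares. Its solutions are bounded uniformly over diagonal weights (Dikin, 1974; Stewart, 1989; Todd, 1990), and their range is described by finitely many polytopes (Ben-Tal and Teboulle, 1990; Hanke and Neumann, 1993). Forsgren (1996) extended these results to *symmetric* diagonally dominant weight matrices. Together with the observation of Ollivier (2018) that TD minimizes a Dirichlet form on a reversible chain, this essentially gives the reversible case of (1).

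In general the emphatic matrix is not symmetric, and the definiteness used to prove convergence gives no uniform bound (Appendix C). We use instead the fact that emphasis is a flow: at least as much of it enters any set of states as leaves that set. Applied to level sets, this gives a rearrangement inequality of the kind found in the theory of completely accretive operators (Bénilan and Crandall, 1991), together with a discounted refinement.

Section 2 describes the setting and states the theorems. Section 3 determines the range of solutions and draws consequences for the algorithms. Section 4 treats aggregation and tilings. The remaining proofs, and a converse, are in Appendices A–C.

## 2. The Emphatic TD Solution and Main Results

### 2.1 The Policy Evaluation Problem

We work in the setting of Yu (2015). The state space is $\mathcal S=\{1,\dots,N\}$ and the action space is finite. The target policy $\pi$ has transition matrix $P$ and expected one-stage rewards $r_\pi$. The discount factors $\gamma(s)\in[0,1]$ and the trace parameters $\lambda(s)\in[0,1]$ form diagonal matrices $\Gamma$ and $\Lambda$. The interest is $i(s)\ge0$.

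**Assumption 2.1 (Policies).** The matrix $I-P\Gamma$ is invertible. The behavior policy $\pi^o$ generates an irreducible chain and gives positive probability to every action that $\pi$ may take.

The value function is $v=(I-P\Gamma)^{-1}r_\pi$. Let $d_{\pi^o}$ be the stationary distribution under $\pi^o$, and put $d(s)=d_{\pi^o}(s)\,i(s)$. Define

$$Q=I-(I-P\Gamma\Lambda)^{-1}(I-P\Gamma),\qquad m^\top=d^\top(I-Q)^{-1},\qquad L=\operatorname{diag}(m)(I-Q). \tag{2.1}$$

The matrix $Q$ is substochastic, and $m\ge d$ is the vector of *emphasis* weights. Let $\kappa$ be the largest row sum of $Q$, and call $H=1/(1-\kappa)\in[1,\infty]$ the *horizon*. For constant $\gamma<1$ and $\lambda$,

$$\kappa=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},$$

so that $H=1/(1-\gamma)$ when $\lambda=0$.

The feature matrix $\Phi\in\mathbb R^{N\times n}$ has rank $n$, rows $\phi(s)^\top$ and column space $E$. The equation $C\theta+b=0$ has $C=-\Phi^\top L\Phi$ and $b=\Phi^\top\operatorname{diag}(m)(I-P\Gamma\Lambda)^{-1}r_\pi=\Phi^\top Lv$. It therefore reads

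$$\Phi^\top L\,(v-\Phi\theta)=0. \tag{2.2}$$

**Assumption 2.2 (Nonsingularity).** The matrix $C$ is invertible.

We use two results of Yu (2015), both under Assumption 2.1.

- Assumption 2.2 holds if and only if $\{\phi(s):m(s)>0\}$ spans $\mathbb R^n$. In that case $g^\top Lg>0$ for every nonzero $g\in E$ (Prop. C.2 there).
- Under Assumption 2.2, with stepsizes $1/(t+1)$, ETD(λ) and ELSTD(λ) converge almost surely to the solution $\theta^*$ of (2.2) (Theorem 2.2 and Cor. 2.1 there).

A *problem* is an MDP on $\mathcal S$ together with $\pi,\pi^o,\gamma,\lambda,i$ satisfying both assumptions. Its *solution* is $\theta^*$. We write $\|\cdot\|$ for the max norm and for the matrix norm it induces, and we put

$$\varepsilon(v)=\min_\theta\|v-\Phi\theta\|.$$

### 2.2 Fitting Value Differences

Adjoin a terminal state $0$, at which the features and all functions on $\mathcal S$ are defined to be zero. A *pair* is $p=(s,s')$ with $s\ne s'$ in $\mathcal S\cup\{0\}$. Let $\Delta_p$ be the row vector with $\Delta_pu=u(s)-u(s')$ for $u\in\mathbb R^N$.

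We say that $\theta'$ *dominates* $\theta$ if $\theta'\ne\theta$ and

$$|\Delta_p(v-\Phi\theta')|\le|\Delta_p(v-\Phi\theta)|\qquad\text{for every pair }p.$$

Let $U(v)$ be the set of undominated vectors.

A *basis* is a set $B$ of $n$ pairs whose feature differences $\phi(s)-\phi(s')$ are linearly independent. Let $D_B$ be the matrix with rows $\Delta_p$, $p\in B$. The vector

$$\theta_B(v)=(D_B\Phi)^{-1}D_Bv$$

reproduces these $n$ value differences exactly. Define

$$K(\Phi)=\max_B\big\|I-\Phi(D_B\Phi)^{-1}D_B\big\|,\qquad \chi(\Phi)=2\max_B\max_{\|z\|\le1}\big\|(D_B\Phi)^{-1}z\big\|_2 .$$

Both constants are finite, since there are finitely many bases.

### 2.3 Main Results

**Theorem 2.1 (Range of the solutions).** Fix $\Phi$ and $v\in\mathbb R^N$.

(i) The closure of the set of solutions of all problems with value function $v$ is $U(v)$. For each constant $\lambda<1$, the same closure is already obtained from on-policy problems with reversible chains, constant discount factors and $i\equiv1$.

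(ii) The set $U(v)$ is compact, and its convex hull is the polytope $\operatorname{conv}\{\theta_B(v):B\text{ a basis}\}$.

With one feature, for example, $\theta^*$ lies between the least and the greatest of the slopes $\frac{v(s)-v(s')}{\phi(s)-\phi(s')}$, taken over pairs with $\phi(s)\ne\phi(s')$.

**Theorem 2.2 (Model-free bounds).** For every problem,

$$\|\Phi\theta^*-v\|\le K(\Phi)\,\varepsilon(v),\qquad \|\theta^*\|_2\le\chi(\Phi)\,\|v\|. \tag{2.3}$$

For no $\Phi$ can $K(\Phi)$ be replaced by a smaller constant.

In *state aggregation*, the features are the indicators of $n$ clusters that partition $\mathcal S$. Then $2\varepsilon(v)$ is the largest variation of $v$ within a cluster. Let $\omega(s)$ be the fraction of the total emphasis carried by the cluster containing $s$.

**Theorem 2.3 (State aggregation).** For every problem and every state $s$,

$$|(\Phi\theta^*-v)(s)|\le2\,(1+\kappa+\dots+\kappa^{n-1})\,\varepsilon(v). \tag{2.4}$$

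If $\kappa<1$, then also

$$|(\Phi\theta^*-v)(s)|\le\Big(2+\sqrt{2\kappa H\log\big(2e/\omega(s)\big)}\Big)\,\varepsilon(v). \tag{2.5}$$

Now fix constants $\gamma<1$ and $\lambda$, and suppose that each cluster has at least two states.

(i) The constant in (2.4) is the best possible.

(ii) For $0<\omega\le1/4$, the supremum of $|(\Phi\theta^*-v)(s)|/\varepsilon(v)$, over problems with $\varepsilon(v)>0$ and states with $\omega(s)\ge\omega$, lies between $\Psi/7$ and $4\Psi$, where

$$\Psi=\min\Big\{n,\ H,\ \sqrt{H\log(1/\omega)}\Big\}.$$

The classical factor $2H$ is the sum of the whole geometric series in (2.4). Emphasis cuts the series off after $n$ terms, so the factor is at most $2n$ even in undiscounted problems. The weighted Euclidean bound gives a factor of order $\sqrt{H/\omega}$ on a cluster, and (2.5) replaces $1/\omega$ by its logarithm.

A second partition changes the picture. Let $\mathcal S=\{0,\dots,k\}^2$ with $k\ge2$, and tile it once by rows and once by columns. Then $E$ consists of the functions $f_1(x)+f_2(y)$, and $n=2k+1$. Let $K_{\gamma,\lambda}$ be the best constant in the first inequality of (2.3) among problems with given constants $\gamma<1$ and $\lambda$.

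**Theorem 2.4 (Two tilings).** If $\kappa=0$, then $K_{\gamma,\lambda}\le n+1$. If $\kappa>0$, then

$$(1+\kappa)^{(n-3)/2}\le K_{\gamma,\lambda}\le 1+n\,2^{n+1}.$$

**Remark 2.1 (On on-policy TD).** If $\pi=\pi^o$, $i\equiv1$, and $\gamma,\lambda$ are constant, then $m$ is proportional to the stationary distribution. In that case $\theta^*$ is the usual TD(λ) solution. Theorems 2.1 and 2.2, including their sharpness, and the bounds (2.4)–(2.5) therefore apply to on-policy TD(λ).

**Remark 2.2 (On the size of the constants).** The constant $\chi(\Phi)$ depends only on the set of feature vectors, however many states share them, and $K(\Phi)\le1+\chi(\Phi)\max_s\|\phi(s)\|_2$. For integer features,

$$K(\Phi)\le1+2n\,\max_p\|\Delta_p\Phi\|_2^{\,n}. \tag{2.6}$$

To see this, note that $|\det D_B\Phi|\ge1$. By Cramer's rule and Hadamard's inequality, each entry of $\phi(s)^\top(D_B\Phi)^{-1}$ is then at most $\max_p\|\Delta_p\Phi\|_2^n$ in absolute value. Each row of $D_B$ has absolute sum at most 2, which gives (2.6).

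Some discreteness of the features is necessary. Suppose two feature vectors are at distance $\eta>0$, and let $v$ be the indicator of one of the two states. Any basis containing that pair has $\|\theta_B(v)\|_2\ge1/\eta$, and $\theta_B(v)$ is a limit of solutions (Lemmas 3.2 and 3.3).

## 3. Properties of Emphatic Weights and the Range of Solutions

### 3.1 Properties of Emphatic Weights

In this subsection we use only the following consequences of (2.1):

$$L=\operatorname{diag}(m)(I-Q),\qquad Q\text{ is substochastic},\qquad m\ge0,\qquad m^\top Q\le m^\top. \tag{3.1}$$

Write $\mathbf 1_A$ and $\mathbf 1_s$ for indicator vectors in $\mathbb R^N$, with $\mathbf 1_0=0$. Put $Q(s,A)=\sum_{s'\in A}Q_{ss'}$.

**Lemma 3.1.** Let $A\subset\mathcal S$ and $\tau\in[\kappa,1]$. Then $L^\top\mathbf 1_A$ is a nonnegative combination of the vectors $\mathbf 1_s-\tau\mathbf 1_{s'}$ with $s\in A$ and $s'\in(\mathcal S\setminus A)\cup\{0\}$.

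**Proof.** The vector $x=L^\top\mathbf 1_A$ has entries

$$x(s')=m(s')\mathbf 1_A(s')-\sum_{s\in A}m(s)Q_{ss'}.$$

It is nonnegative on $A$, since $m^\top Q\le m^\top$, and it is nonpositive off $A$. Its mass on $A$ is $a=\sum_{s\in A}m(s)(1-Q(s,A))$. Its absolute mass off $A$ is

$$\sum_{s\in A}m(s)\,Q(s,\mathcal S\setminus A)\le\sum_{s\in A}m(s)\big(\tau-Q(s,A)\big)\le\tau a .$$

If $\tau a=0$, then $x$ vanishes off $A$, and the vectors with $s'=0$ suffice. Otherwise let $\mu=x/a$ on $A$ and $\nu=-x/(\tau a)$ on $\mathcal S\setminus A$. Choose $\nu(0)\ge0$ so that $\nu$ has total mass one. Then $x=a\sum_{s,s'}\mu(s)\nu(s')(\mathbf 1_s-\tau\mathbf 1_{s'})$. ∎

**Proposition 3.1 (Decomposition into pairs).** For every $g\in\mathbb R^N$ and $\tau\in[\kappa,1]$,

$$L^\top g=\sum a_{ss'}\,\operatorname{sgn}(g(s))\,(\mathbf 1_s-\tau\mathbf 1_{s'}), \tag{3.2}$$

where $a_{ss'}>0$ and the sum runs over some of the pairs with $g(s)\,(g(s)-g(s'))>0$. In particular,

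$$\Delta_pg\cdot\Delta_p\psi\ge0\ \text{ for all }p\qquad\Longrightarrow\qquad g^\top L\psi\ge0. \tag{3.3}$$

**Proof.** We have $g=\int_0^\infty(\mathbf 1_{\{g>t\}}-\mathbf 1_{\{g<-t\}})\,dt$, and only finitely many sets occur in this integral. Apply Lemma 3.1 to each of them. A pair arising from $\{g>t\}$ has $g(s)>t\ge\max\{g(s'),0\}$. The sets $\{g<-t\}$ are symmetric. This gives (3.2).

For the pairs in (3.2), $g(s)$ and $g(s)-g(s')$ have the same sign. Taking $\tau=1$, we obtain $g^\top L\psi=\sum a_p\operatorname{sgn}(\Delta_pg)\,\Delta_p\psi$, and (3.3) follows. ∎

### 3.2 Proofs of Theorems 2.1 and 2.2

For $\theta'\ne\theta$, put $u=v-\Phi\theta$ and $g=\Phi(\theta'-\theta)$. By squaring, $\theta'$ dominates $\theta$ if and only if

$$\Delta_pg\cdot\Delta_p(2u-g)\ge0\qquad\text{for all }p. \tag{3.4}$$

**Proposition 3.2.** Let (3.1) hold, and suppose that $g^\top Lg>0$ for every nonzero $g\in E$. Then the solution of (2.2) belongs to $U(v)$.

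**Proof.** Suppose that $\theta$ solves (2.2) and that $\theta'$ dominates it. By (3.4) and (3.3), $2g^\top Lu\ge g^\top Lg$. The left side is zero by (2.2), since $g\in E$. The right side is positive, a contradiction. ∎

The next two lemmas are proved in Appendix A.

**Lemma 3.2.** The set $U(v)$ is closed, contains every $\theta_B(v)$, and is contained in the convex hull of these vectors.

**Lemma 3.3.** Fix a constant $\lambda<1$. Every point of $U(v)$ is a limit of solutions of on-policy problems with this $\lambda$, value function $v$, a reversible chain, a constant discount factor and $i\equiv1$.

**Proof of Theorem 2.1.** Part (ii) follows from Lemma 3.2. By Prop. 3.2, all solutions lie in the closed set $U(v)$. By Lemma 3.3, the stated subclass of solutions is dense in it. ∎

**Proof of Theorem 2.2.** The matrix $\Pi_B=\Phi(D_B\Phi)^{-1}D_B$ fixes every vector of $E$. Hence $v-\Phi\theta_B(v)=(I-\Pi_B)(v-\Phi\theta)$ for every $\theta$. Also $\|D_Bv\|\le2\|v\|$. So each $\theta_B(v)$ satisfies both inequalities in (2.3), and by convexity $\theta^*$ does too.

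For sharpness, choose $B$ and $v$ with $\|v\|=1$ and $\|(I-\Pi_B)v\|=K(\Phi)$. Then $\varepsilon(v)\le1$, and $\theta_B(v)$ is a limit of solutions by Lemmas 3.2 and 3.3. ∎

### 3.3 Consequences for the Algorithms

The following statements are proved in Appendix A.3. We abbreviate $K=K(\Phi)$ and $\chi=\chi(\Phi)$.

**Corollary 3.1.**

(i) *Singular case.* Under Assumption 2.1 alone, (2.2) has a solution in $U(v)$.

(ii) *Constrained ETD(λ).* Yu (2015, Theorem 4.1) proves almost sure convergence to $\theta^*$ for ETD(λ) projected onto the ball $\|\theta\|_2\le r$, when $r>\|b\|_2/c$. Under the same remaining hypotheses, this holds for every $r>\chi\|v\|$.

(iii) *Sensitivity.* Let two problems differ only in $\pi^o$ and $i$, and let their vectors $d,d'$ satisfy $e^{-\delta}d\le d'\le e^\delta d$. Then their solutions are within Euclidean distance $\delta\chi K\varepsilon(v)$.

(iv) *Policies that depend on $\theta$.* Fix an MDP, constants $\gamma<1$ and $\lambda$, and $i>0$. Let $\pi_\theta$ and $\pi^o_\theta$ be continuous in $\theta\in\mathbb R^n$ and satisfy Assumption 2.1 for each $\theta$. Then some $\theta$ equals the solution for $(\pi_\theta,\pi^o_\theta)$.

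By (ii), a bound on the values is all that is needed to choose the radius. Part (iv) follows the approach of de Farias and Van Roy (2000). The corresponding result of Zhang and Whiteson (2022), for truncated traces, needs ergodicity on the closure of the family of behavior policies. Here the exploration probabilities may tend to zero, as they do for pure softmax policies.

## 4. Analysis of State Aggregation and Tilings

### 4.1 Upper Bounds for State Aggregation

Subtracting an element of $E$ from $v$ does not change $\Phi\theta^*-v$. We may therefore assume that $\|v\|=\varepsilon(v)=:\varepsilon$.

**Proof of (2.4).** Fix a state $\bar s$. Put $g=\Phi(\Phi^\top L^\top\Phi)^{-1}\phi(\bar s)$ and $x=L^\top g$. Then

$$x^\top v=(\Phi\theta^*)(\bar s),\qquad x^\top\psi=\psi(\bar s)\quad\text{for all }\psi\in E. \tag{4.1}$$

Expand $x$ as in (3.2) with $\tau=\kappa$. Since $g$ is constant on clusters, every function of $g$ belongs to $E$. We apply (4.1) to two such functions.

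First take $\psi=\min\{g,0\}$, so that $x^\top\psi\le0$. A pair with $g(s)>0$ contributes $a_{ss'}\kappa|\psi(s')|\ge0$ to $x^\top\psi$. A pair with $g(s)<0$ contributes $a_{ss'}(|g(s)|-\kappa|\psi(s')|)$, which is positive because $g(s')>g(s)$. Hence no pair of the second kind occurs. Every pair in the expansion thus has $g(s)>\max\{g(s'),0\}$.

Next, for $s\in\mathcal S$, let $j(s)\in\{1,\dots,n\}$ be the number of clusters on which $g\le g(s)$. Put $\sigma_j=1+\kappa+\dots+\kappa^{j-1}$, and take $\psi(s)=2\sigma_{j(s)}-1$. For a pair with $s'\ne0$ we have $j(s')\le j(s)-1$. Since $\sigma_j-\kappa\sigma_{j-1}=1$, it follows that

$$\psi(s)-\kappa\psi(s')\ge1+\kappa=\|\mathbf 1_s-\kappa\mathbf 1_{s'}\|_1 .$$

For a pair with $s'=0$ we have $\psi(s)\ge1=\|\mathbf 1_s\|_1$. Summing over the pairs gives

$$\|x\|_1\le x^\top\psi=\psi(\bar s)\le2\sigma_n-1 .$$

Therefore $|(\Phi\theta^*-v)(\bar s)|\le(\|x\|_1+1)\varepsilon\le2\sigma_n\varepsilon$. ∎

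**Proof of (2.5).** Let $\mathbb E$ denote the average with weights proportional to $m$. Let $\Pi$ be the corresponding conditional average given the cluster. It is well defined, since each cluster has positive emphasis by Assumption 2.2.

Put $z=\Phi\theta^*-v$ and $y=\Pi z$. Equation (2.2) says that $y=\Pi Qz$. On each cluster, $z-y=\Pi v-v$ has mean zero and ranges over an interval of length at most $2\varepsilon$. In particular $\|z-y\|\le2\varepsilon$. If $\kappa=0$, then $y=0$ and we are done, so let $\kappa>0$.

For $\beta>0$, put $Z=\mathbb E\cosh(\beta z)$ and $Y=\mathbb E\cosh(\beta y)$. By the lemma of Hoeffding (1963), a centered variable $X$ with values in an interval of length $2\varepsilon$ has $\mathbb Ee^{\pm\beta X}\le e^{\beta^2\varepsilon^2/2}$. Applying it on each cluster gives

$$Z\le e^{\beta^2\varepsilon^2/2}\,Y. \tag{4.2}$$

The function $\cosh-1$ is convex, nonnegative and zero at $0$, and $Q/\kappa$ is substochastic. Jensen's inequality and $m^\top Q\le m^\top$ therefore give

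$$\mathbb E\cosh(\beta Qz/\kappa)\le1+(Z-1)/\kappa\le Z/\kappa .$$

Also $\cosh(\kappa t)\le(\cosh t)^\kappa$, because $\log\cosh$ is convex and zero at $0$. Using Jensen's inequality for $\Pi$, and then for the concave map $t\mapsto t^\kappa$, we get

$$Y\le\mathbb E\cosh(\beta Qz)\le\big(\mathbb E\cosh(\beta Qz/\kappa)\big)^\kappa\le(Z/\kappa)^\kappa. \tag{4.3}$$

Combining (4.2) and (4.3) with $\kappa\log(1/\kappa)\le1-\kappa$ yields

$$\log Y\le 1+\kappa H\beta^2\varepsilon^2/2.$$

Since $y$ is constant on clusters, $Y\ge\frac12\omega(s)e^{\beta|y(s)|}$. Thus

$$|y(s)|\le\frac{\log(2e/\omega(s))}{\beta}+\frac{\kappa H\beta\varepsilon^2}{2}.$$

Minimizing over $\beta$ and adding $2\varepsilon$ proves (2.5). ∎

### 4.2 Lower Bounds

Throughout this subsection $\gamma<1$ and $\lambda$ are fixed constants. We use two constructions, both proved in Appendix B. Write $\phi_1,\dots,\phi_n$ for the columns of $\Phi$.

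**Lemma 4.1.** Let $s_1,\dots,s_n$ be states with $\phi_j(s_j)=1$ and $\phi_l(s_j)=0$ for $l>j$. Let $T:\mathcal S\to\mathcal S$ satisfy $T\circ T=T$. Suppose that whenever $Ts_j\ne s_j$, we have $\phi_l(Ts_j)=0$ for all $l\ge j$. For any $v$, put $u=v-\Phi\theta$ and consider the equations

$$u(s_j)=\begin{cases}\kappa\,u(Ts_j)&\text{if }Ts_j\ne s_j,\\ 0&\text{if }Ts_j=s_j,\end{cases}\qquad j=1,\dots,n. \tag{4.4}$$

They have a unique solution $\theta$. It is a limit of solutions of problems that have value function $v$ and differ only in the interest.

**Lemma 4.2.** Consider state aggregation with at least two states in each cluster. Let $\ell\ge1$ be an integer with $2\ell+1\le n$ and $\ell\le H/4$. There are a problem with $\varepsilon(v)=1$ and a state $s$ such that

$$(\Phi\theta^*-v)(s)=\ell+1,\qquad\omega(s)\ge\tfrac12e^{-20\ell^2/H}.$$

**Proof of Theorem 2.3(i).** Choose distinct states $a_j,b_j$ in cluster $j$. Let $v=1$ at each $a_j$ and $v=-1$ elsewhere, so that $\varepsilon(v)=1$. Apply Lemma 4.1 with $s_j=a_j$, where $Ta_j=b_{j-1}$ for $j\ge2$ and $T$ fixes all other states.

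Since $u(b_j)=u(a_j)-2$, the equations (4.4) give $u(b_1)=-2$ and $u(b_j)=\kappa u(b_{j-1})-2$. Hence $|u(b_n)|=2\sigma_n$. ∎

**Proof of Theorem 2.3(ii).** We have $\sigma_n\le\min\{n,H\}$. For $\omega\le1/4$ and $\omega(s)\ge\omega$, the factor in (2.5) is at most $4\sqrt{H\log(1/\omega)}$. This gives the upper bound.

For the lower bound, let $\ell$ be the integer part of

$$\min\Big\{\frac{n-1}2,\ \frac H4,\ \sqrt{\frac{H\log(1/\omega)}{40}}\Big\}.$$

Then $\ell+1\ge\Psi/7$. If $\ell\ge1$, Lemma 4.2 gives a state with error $\ell+1$ and $\omega(s)\ge\frac12\sqrt\omega\ge\omega$.

If $\ell=0$, then $\Psi/7\le1$. Take $P=I$ and $v$ as in part (i), and give one cluster at least half of the emphasis (see Lemma B.1). At one of its states the error is at least 1. ∎

**Proof of Theorem 2.4.** The constants depend only on $E$, so we may take as features, in this order,

$$1,\quad \mathbf 1_{\{x=1\}},\ \mathbf 1_{\{y=1\}},\quad\dots,\quad \mathbf 1_{\{x=k\}},\ \mathbf 1_{\{y=k\}}.$$

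All feature differences have Euclidean norm at most 2. So (2.6) gives the upper bound $1+n2^{n+1}$.

For the lower bound, apply Lemma 4.1 to the states $(0,0),(1,0),(1,1),(2,1),\dots,(k,k)$. Let $T(j+1,j)=(j,0)$ for $1\le j<k$, and let $T$ fix all other states. Put $v(1,0)=1$, $v(2,1)=\kappa$, and $v=0$ elsewhere, so that $\varepsilon(v)\le1$.

Write $(\Phi\theta)(x,y)=c_0+\alpha_x+\beta_y$ with $\alpha_0=\beta_0=0$. The equations (4.4) become

$$c_0=0,\qquad \alpha_1=1,\qquad \alpha_j+\beta_j=0\ \ (1\le j\le k),\qquad \alpha_{j+1}+\beta_j=\kappa\alpha_j\ \ (1\le j<k).$$

Hence $\alpha_{j+1}=(1+\kappa)\alpha_j$. The error at $(k,0)$ is $\alpha_k=(1+\kappa)^{(n-3)/2}$.

Finally, let $\kappa=0$. Then $\theta^*$ is a least-squares fit with diagonal weights. Such a fit is a convex combination of the fits that interpolate $v$ at $n$ states with independent feature vectors (Ben-Tal and Teboulle, 1990). Regard the states as the edges of the complete bipartite graph on rows and columns. A cycle gives a linear dependence, so $n$ independent states form a spanning tree. The interpolated value at any state is an alternating sum of at most $n$ values of $v$ along a path in this tree. Normalizing $\|v\|=\varepsilon(v)$ as before, the error is at most $(n+1)\varepsilon(v)$. ∎

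## Appendix A. Proof Details for Section 3

### A.1 Proof of Lemma 3.2

Suppose that $\theta+y$ dominates $\theta$, and put $g=\Phi y$ and $u=v-\Phi\theta$. Whenever $\Delta_pg\ne0$, (3.4) gives

$$\Delta_pg\cdot\Delta_p(2u-g/2)\ge\tfrac12(\Delta_pg)^2>0.$$

These strict inequalities survive a small change of $\theta$. So $\tilde\theta+y/2$ dominates $\tilde\theta$ for all $\tilde\theta$ near $\theta$, and $U(v)$ is closed.

A vector dominating $\theta_B(v)$ would have zero error on the pairs of $B$, and would therefore equal $\theta_B(v)$. Hence $\theta_B(v)\in U(v)$.

Now let $\theta\in U(v)$ and $u=v-\Phi\theta$. Let $F$ be the polyhedron of those $x$ for which

$$\Delta_p(v-\Phi x)=0\ \text{ if }\Delta_pu=0,\qquad \Delta_pu\cdot\Delta_p(v-\Phi x)\ge0\ \text{ otherwise}.$$

It contains $\theta$. If $F$ were unbounded, it would contain a half-line $\{\theta-ty:t\ge0\}$ with $y\ne0$. Each $\Delta_p\Phi y$ would then either vanish or have the same strict sign as $\Delta_pu$. By (3.4), $\theta+\eta y$ would dominate $\theta$ for small $\eta>0$.

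So $F$ is bounded, and $\theta$ is a convex combination of its vertices. Each vertex satisfies $n$ independent equations $\Delta_p(v-\Phi x)=0$, and is therefore some $\theta_B(v)$. ∎

### A.2 Proof of Lemma 3.3

Let $\theta\in U(v)$, and let $M$ be the number of pairs. For $k\ge1$, the function

$$f_k(x)=\sum_p\exp\Big(k\big[(\Delta_p(v-\Phi x))^2-(\Delta_p(v-\Phi\theta))^2\big]\Big)$$

tends to infinity with $\|x\|$, since $\Phi$ has rank $n$. Let $x_k$ minimize it. From $f_k(x_k)\le f_k(\theta)=M$ we obtain

$$(\Delta_p(v-\Phi x_k))^2\le(\Delta_p(v-\Phi\theta))^2+(\log M)/k\qquad\text{for all }p.$$

Thus $\{x_k\}$ is bounded, and a limit point other than $\theta$ would dominate $\theta$. So $x_k\to\theta$, and it suffices to approximate each $x_k$ by solutions.

The equation $\nabla f_k(x_k)=0$ reads

$$\Phi^\top W(v-\Phi x_k)=0,\qquad W=\sum_pw_p\Delta_p^\top\Delta_p,$$

with all $w_p>0$. The matrix $W$ is symmetric and positive definite. Its off-diagonal entries are negative and its row sums $\mu(s)$ are positive. Scale $W$ so that $\mu$ is a probability vector. Put $D=\operatorname{diag}(\mu)$ and

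$$P=I-\frac{1-\gamma}{\gamma}\,D^{-1}(W-D).$$

For $\gamma<1$ close to 1, this is a stochastic matrix with positive entries. The matrix $DP$ is symmetric, so the chain is reversible with stationary distribution $\mu$. Moreover $D(I-\gamma P)=(1-\gamma)W$.

Consider the one-action MDP with transition matrix $P$ and rewards $(I-\gamma P)v$, and let $i\equiv1$. Its value function is $v$, and $m=\mu/(1-\kappa)$. Since $1-\kappa=(1-\gamma)/(1-\gamma\lambda)$,

$$L=(1-\gamma\lambda)\,W\,(I-\gamma\lambda P)^{-1}.$$

As $\gamma\uparrow1$ we have $P\to I$, and hence $L\to W$ because $\lambda<1$. The matrix $\Phi^\top W\Phi$ is invertible, so the solutions converge to $x_k$. ∎

### A.3 Proof of Corollary 3.1

(i) Replace $i$ by $i+\eta$ with $\eta>0$. Then Assumption 2.2 holds, and the solution lies in the compact set $U(v)$. Any limit point as $\eta\downarrow0$ lies in $U(v)$ and solves (2.2).

(ii) The proof of Yu (2015, Theorem 4.1) uses the size of the radius only through Lemma 4.1 there. That lemma asserts two things: $\theta^*$ is interior to the ball, and $x(\cdot)\equiv\theta^*$ is the only solution in the ball, defined for all real times, of

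$$\dot x=C(x-\theta^*)+z,\qquad -z\text{ in the normal cone of the ball at }x.$$

The first assertion now follows from (2.3). For the second, $(x-\theta^*)^\top z\le0$ because $\theta^*$ is in the ball. Hence $\frac{d}{dt}\|x-\theta^*\|_2^2\le-2c\|x-\theta^*\|_2^2$ almost everywhere. So $\|x(t)-\theta^*\|_2\le2re^{-c(t-t_0)}$ for all $t_0<t$. Letting $t_0\to-\infty$ gives $x(t)=\theta^*$.

(iii) Assume $\delta>0$. Write $d'=e^{f}d$ with $\|f\|\le\delta$, and put $d_t=e^{tf}d$ for $t\in[0,1]$. These vectors have the same support, so each defines a problem. Let $L_t$ be its matrix and $\theta_t$ its solution, and put $u_t=v-\Phi\theta_t$.

Let $L^\pm$ be the matrices (2.1) for the nonnegative vectors $d_t(1\pm f/\delta)/2$. Since $L$ is linear in $d$, we have $L_t=L^++L^-$ and $\dot L_t=\delta(L^+-L^-)$. Differentiating $\Phi^\top L_tu_t=0$ gives

$$\Phi^\top L^+(\delta u_t-\Phi\dot\theta_t)+\Phi^\top L^-(-\delta u_t-\Phi\dot\theta_t)=0.$$

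This is (2.2) on two copies of $\mathcal S$, with the matrix $\operatorname{diag}(L^+,L^-)$, the features repeated, and $(\delta u_t,-\delta u_t)$ in place of $v$. The hypotheses of Prop. 3.2 hold, and repeating features does not change $\chi$. By that proposition and Lemma 3.2,

$$\|\dot\theta_t\|_2\le\chi\delta\|u_t\|\le\delta\chi K\varepsilon(v).$$

Now integrate over $[0,1]$.

(iv) The stationary distribution is a continuous function of an irreducible transition matrix. So the solution depends continuously on $\theta$. By (2.3) it stays in the ball of radius $\chi\bar r/(1-\gamma)$, where $\bar r$ bounds the absolute mean rewards. Brouwer's theorem applies to this ball. ∎

## Appendix B. Proofs for Section 4

**Lemma B.1.** Fix constants $\gamma<1$ and $\lambda$. Let $P$ be a stochastic matrix with $P^2=P$, and let $v\in\mathbb R^N$. Let $d\ge0$ be such that $\{\phi(s):d(s)>0\}$ spans $\mathbb R^n$. Then there is a problem with these $P$, $v$ and $d$, and it has $Q=\kappa P$.

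**Proof.** Use two actions. The first moves according to $P$ and pays $(v-\gamma Pv)(s)$. The second moves to a uniformly random state. The target policy always takes the first action, and the behavior policy takes each with probability $1/2$. Put $i=d/d_{\pi^o}$. Both assumptions hold, and $Q=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}(\gamma P)^j=\kappa P$. ∎

**Proof of Lemma 4.1.** The $j$-th equation of (4.4) involves only $\theta_1,\dots,\theta_j$, and the coefficient of $\theta_j$ is nonzero. So the system is nonsingular.

Apply Lemma B.1 with the deterministic transitions $T$ and $d=\sum_j\eta^j\mathbf 1_{s_j}$, where $\eta>0$. Since $(I-\kappa P)^{-1}=I+\frac\kappa{1-\kappa}P$, we have $L=\sum_j\eta^jL_j$, where

$$L_ju=\big(u(s_j)-\kappa u(Ts_j)\big)\mathbf 1_{s_j}+\kappa\,u(Ts_j)\,\mathbf 1_{Ts_j}.$$

For $j<l$, the feature $\phi_l$ vanishes at $s_j$ and at $Ts_j$. After division by $\eta^l$, the $l$-th equation of (2.2) is therefore

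$$\phi_l^\top L_lu+\sum_{j>l}\eta^{j-l}\phi_l^\top L_ju=0.$$

The first term equals $u(s_l)-\kappa u(Ts_l)$ if $Ts_l\ne s_l$, and it equals $u(s_l)$ otherwise. As $\eta\downarrow0$, this system tends to the nonsingular system (4.4), so the solutions converge. ∎

**Proof of Lemma 4.2.** Put $h=1-\kappa=1/H$. Label $2\ell+1$ of the clusters by $j=-\ell,\dots,\ell$, and choose distinct states $a_j,b_j$ in cluster $j$. Let $v(a_j)=1$, $v(b_j)=-1$, and $v=0$ elsewhere. Then $\varepsilon(v)=1$.

For $-\ell\le j<\ell$, let $P$ move from each of $b_j,a_{j+1}$ to a uniformly chosen one of these two states. All other states are absorbing. Then $P^2=P$.

For $1\le j\le\ell$, put $c_j=\kappa-2h(j-1)$. Since $h\ell\le1/4$, we have $c_j\ge1/2$. Define

$$w_0=1,\qquad w_j=\frac{c_j\,w_{j-1}}{c_j+4hj}\quad(1\le j<\ell),\qquad w_{-j-1}=w_j\quad(0\le j<\ell),\qquad \mu=\frac{c_\ell\,w_{\ell-1}}{2h(\ell+1)}.$$

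Let $m(b_j)=m(a_{j+1})=w_j$ and $m(b_\ell)=m(a_{-\ell})=\mu$. In each unlabeled cluster, give one state a small weight $\eta>0$. All remaining weights are zero. Then $m^\top(I-\kappa P)=hm^\top$, so $m$ is the emphasis in the problem of Lemma B.1 with $d=hm$.

We claim that $\Phi\theta^*$ equals $j$ on cluster $j$ and zero on the unlabeled clusters. For this candidate, $z=\Phi\theta-v$ has $z(a_j)=j-1$ and $z(b_j)=j+1$. Direct calculation gives

$$\begin{aligned}(Lz)(a_j)&=-\tfrac12c_jw_{j-1} &&(1\le j\le\ell),\\ (Lz)(b_j)&=\tfrac12(c_j+4hj)w_j &&(1\le j<\ell),\\ (Lz)(b_\ell)&=\mu h(\ell+1).\end{aligned}$$

So $Lz$ sums to zero on each of the clusters $1,\dots,\ell$. The reflection $a_j\leftrightarrow b_{-j}$ preserves $L$ and changes the sign of $z$. Hence $Lz$ also sums to zero on each of the clusters $-\ell,\dots,0$. It vanishes on the unlabeled clusters. This verifies (2.2), and the error at $b_\ell$ is $\ell+1$.

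It remains to estimate $\omega(b_\ell)$. Put $t=h\ell^2$. For $1\le j<\ell$ we have $1\le w_{j-1}/w_j\le1+8hj$. Hence $e^{-4t}\le w_j\le1$ for all $j$, and $\mu\ge e^{-4t}/(8h\ell)$. The labeled clusters have total emphasis at most $4\ell+2\mu$, and

$$\frac{4\ell+2\mu}{\mu}\le2+32te^{4t}\le2(1+16t)e^{4t}<2e^{20t}.$$

For small enough $\eta$, it follows that $\omega(b_\ell)\ge\frac12e^{-20t}$. ∎

## Appendix C. Necessity of the Emphatic Weighting

Fix $Q$ as in (2.1), and consider (2.2) with $L=\operatorname{diag}(m)(I-Q)$ for arbitrary weights $m>0$.

**Proposition C.1.** Equation (2.2) has a solution in $U(v)$ for all $\Phi$ and $v$ if and only if $m$ is the emphasis of some interest function.

**Proof.** Sufficiency follows from Prop. 3.2. For necessity, put $d^\top=m^\top(I-Q)$. The vector $(I-Q)\mathbf 1$ is nonnegative and nonzero, so $d^\top\mathbf 1>0$.

Take the single constant feature and $v=\mathbf 1_s$. The solution of (2.2) is $d(s)/d^\top\mathbf 1$. Every $\theta_B(v)$ is $0$ or $1$, so $U(v)\subset[0,1]$ by Lemma 3.2. Hence $d(s)\ge0$ for every $s$, and $m$ is the emphasis of the interest $d/d_{\pi^o}$. ∎

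**Remark C.1 (Negative definiteness does not suffice).** Let the target chain alternate between two states, with $\lambda=0$ and $0<\gamma<1$. Take the weights $m=(1+a,1-a)$, where $a=\sqrt{1-\gamma}$. The symmetric part of $L$ has positive diagonal entries and determinant $1-a^2-\gamma^2=\gamma(1-\gamma)>0$. So $C$ is negative definite for every choice of features.

For the constant feature and $v=(1,-1)$, however, the solution of (2.2) is $(1+\gamma)/\sqrt{1-\gamma}$, which is unbounded as $\gamma\uparrow1$. By Theorem 2.1, every emphatic solution for this feature and this value function lies in $[-1,1]$.
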